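# Cointegration without an Arrow of Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cointegrating relationship still holds when the data are read backwards. We ask whether the same is true of the quasi-cointegrating relationships by which Duffy and Simons (2023) extend cointegration to VARs with roots near unity. It is not, and the discrepancy accounts for the size distortion found by Elliott (1998). With $q$ distinct real dominant roots, the linear combinations that are free of persistent autocorrelation generally fill out $2^q$ subspaces. The quasi-cointegrating space is one of them, and its time reversal is another. To first order they lie on an ellipsoid, whose centre is what Johansen's estimator estimates. When $q=1$, every smooth definition of a long-run relationship that is invariant to the coordinates, the sampling interval and the direction of time selects this centre, so that Johansen's test has correct asymptotic size for it. For every $q$ we construct a definition with these properties. Finally, we give a closed-form Wald test for the centre. It is asymptotically chi-squared uniformly over stationary, nearly integrated and integrated Gaussian VARs, and is equivalent to Johansen's test at and near unit roots.

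## 1 Introduction

Efficient procedures for inference on cointegrating vectors, such as that of Johansen (1995), take some autoregressive roots to be exactly one. Elliott (1998) showed that they are miscentred when those roots differ from one by $O(n^{-1})$. Duffy and Simons (2023; henceforth DS) pointed out that in this situation one must first say what is being estimated. Their answer is the *quasi-cointegrating space* (QCS), which consists of the linear combinations whose impulse responses die out fastest. Inference on it involves a nuisance parameter that cannot be consistently estimated.

Impulse responses run from the past to the future. Cointegration has no such orientation, since a stationary series remains stationary when reversed. This paper asks whether the QCS depends on the direction of time, and what becomes of Elliott's problem under a definition that does not. A small example shows what is at stake.

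**Example 1.1.** Let $x_{1t}=ax_{2t}+v_t$ and $x_{2t}=\lambda x_{2,t-1}+e_t$ be stationary, with $0<\lambda<1$. The pairs $(v_t,e_t)$ are i.i.d. normal with unit variances and correlation $\omega\ne0$. The quasi-cointegrating coefficient is $a$. At lag $j\ge1$, the series $x_{1t}-(a+d)x_{2t}$ has autocovariance
$$d\left(\frac{d}{1-\lambda^2}-\omega\right)\lambda^j .$$
Thus *two* coefficients produce an i.i.d. equilibrium error: $a$ and $a+(1-\lambda^2)\omega$. The second is the quasi-cointegrating coefficient of the reversed series. Elliott's bias is $(1-\lambda)\omega$, which to first order is half the distance between them. ∎

We show that this pattern is general. We first find all the linear combinations that are free of persistent autocorrelation (Section 2.2), and locate them around a common centre when the roots are near unity (Section 2.3). We then classify, to first order, the smooth extensions of cointegration that do not depend on the coordinates or on the sampling interval (Section 2.4). With one dominant root these form a one-parameter family. Indifference to the direction of time fixes the parameter, and it does so at the only value for which Johansen's test has correct size.

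Section 3 shows that inference on the centre is free of nuisance parameters. Ordinary chi-squared critical values are uniformly valid, however many roots approach unity and at whatever rates. No local power is lost relative to Johansen's test when the roots are exactly one. All proofs are in the appendices.

*Notation.* A prime denotes transposition, $\operatorname{sp}$ a column span, and $\rightsquigarrow$ weak convergence. Limits are as $n\to\infty$, except that $o(\rho^j)$ refers to $j\to\infty$. We write $[X;Y]$ for $X$ stacked above $Y$. Dependence on $n$ is often suppressed.

## 2 Quasi-cointegration in reverse time

### 2.1 Model and assumptions

As in DS, the $p$-dimensional observations satisfy
$$y_t=\mu+\delta t+x_t,\qquad x_t=\sum_{i=1}^k\Phi_ix_{t-i}+\varepsilon_t,\tag{2.1}$$
where $\varepsilon_t$ is i.i.d. with mean zero and positive definite variance $\Sigma$. Split $x_t=[x_{1t};x_{2t}]$ into $r\ge1$ and $q\ge1$ elements. Put $\phi(\zeta)=I-\sum_i\Phi_i\zeta^i$, and partition the columns of $\Pi=\phi(1)=[\Pi_1,\Pi_2]$ in the same way. The *roots* are the eigenvalues of the companion matrix $F$.

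**Assumption QC.** For a given $\rho\in(0,1)$, there are $q$ roots with modulus in $[\rho,1]$, and all others have modulus below $\rho$. The impulse responses are
$$\Psi_s=R\Lambda^sL'+D_s,\qquad R=[A;I_q],\qquad s\ge0,\tag{2.2}$$
where $\Lambda$ carries the $q$ dominant roots, $\operatorname{rk}L=q$, and $D_s=O(\rho_1^s)$ for some $\rho_1<\rho$.

The decomposition (2.2) is that of Lemma A.1 in DS, with a power of $\Lambda$ absorbed into $L$. Writing $\beta'=[I_r,-A]$, their space is
$$\mathrm{QCS}=\{b: b'\Psi_s=o(\rho^s)\}=\operatorname{sp}\beta .$$
We use their local-to-unity sequences.

**Assumption LOC.** QC holds with $\Lambda=I_q+n^{-1}C$. The matrices $A$ and $\Sigma$ are fixed, as are the invariant subspace of $F$ belonging to the remaining roots and the action of $F$ on it. The coefficients converge to those of a VAR with $q$ unit roots and $\operatorname{rk}\Pi=r$.

Let $D(\zeta)=\sum_sD_s\zeta^s$. At the limiting VAR, define
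$$K=[\beta'D(1);L'],\qquad \Omega=K\Sigma K'=\begin{bmatrix}\Omega_{11}&\Omega_{12}\\ \Omega_{21}&\Omega_{22}\end{bmatrix},\qquad \Theta=\Omega_{12}\Omega_{22}^{-1}.$$
Thus $\Omega$ is the long-run variance of the equilibrium errors and the trend innovations.

For the rest of Section 2, all roots lie strictly inside the unit circle and $x_t$ is the stationary solution of (2.1). Under LOC we accordingly take $C$ to be *stable*, meaning that its eigenvalues have negative real parts.

### 2.2 The transitory linear combinations

Let $\Gamma_j=\mathbb E x_{t+j}x_t'$. Define the common trend $z_t=\sum_{s\ge0}\Lambda^sL'\varepsilon_{t-s}$, and let $M=\mathbb Ex_tz_t'$. By (2.2),
$$\Gamma_j=\sum_{s\ge0}\Psi_{s+j}\Sigma\Psi_s'=R\Lambda^jM'+o(\rho^j).\tag{2.3}$$
Call a subspace $\mathcal S\subset\mathbb R^p$ *transitory* if $b'\Gamma_jc=o(\rho^j)$ for all $b,c\in\mathcal S$. This is the direct analogue of requiring that equilibrium errors be $I(0)$, since it refers only to those errors themselves. For each $\Lambda$-invariant subspace $V\subset\mathbb R^q$, set
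$$\mathcal S_V=\{b\in\mathbb R^p: R'b\in V^\perp,\ M'b\in V\}.$$
This space is cut out by $q$ linear equations, so it has dimension at least $r$.

**Theorem 2.1.** *Suppose QC holds. Then:*

1. *a subspace is transitory if and only if it is contained in some $\mathcal S_V$;*
2. *$\mathcal S_{\mathbb R^q}$ is the QCS of $\{x_t\}$, and $\mathcal S_{\{0\}}$ is the QCS of $\{x_{-t}\}$.*

In part 2 we use the fact that the reversed process is again a stationary VAR($k$), with uncorrelated errors (Whittle, 1963). The quasi-cointegrating relationships survive reversal exactly when $\beta'x_t$ is uncorrelated with $z_t$. If the dominant roots are real and distinct, there are $2^q$ choices of $V$: each root can be removed in either direction of time.

### 2.3 Roots near unity

Let $W=\sum_{j\in\mathbb Z}\Gamma_j=\Pi^{-1}\Sigma\Pi^{-1\prime}$. The regression coefficient of $x_1$ on $x_2$ at frequency zero is
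$$A^\circ=W_{12}W_{22}^{-1}=-H^{-1}\Pi_1'\Sigma^{-1}\Pi_2,\qquad H=\Pi_1'\Sigma^{-1}\Pi_1 .\tag{2.4}$$
It is unchanged by time reversal. The second expression defines $A^\circ$ whenever $\operatorname{rk}\Pi_1=r$, and gives $A^\circ=A$ in a cointegrated VAR. We call $A^\circ$ the *centre*, for the reason given by the next result.

Let $P$ solve $CP+PC'+\Omega_{22}=0$. For a $C$-invariant subspace $V$, let the columns of $V_\perp$ be a basis of $V^\perp$, and put
$$X_V=V_\perp(V_\perp'PV_\perp)^{-1}V_\perp',\qquad X_{\mathbb R^q}=0 .$$

**Theorem 2.2.** *Suppose LOC holds with $C$ stable, and let $V$ be $C$-invariant. For large $n$, $\mathcal S_V$ is the row space of a matrix $[I_r,-A_V]$, and:*

1. *$n(A_V-A)\to\Omega_{12}X_V$ and $n(A^\circ-A)\to-\Theta C$;*
2. *$(A_V-A^\circ)W_{22}(A_V-A^\circ)'\to\Omega_{12}\Omega_{22}^{-1}\Omega_{21}$;*
3. *$n^{-1/2}\sum_{t=1}^{\lfloor n\tau\rfloor}(x_{1t}-A_Vx_{2t})$ converges weakly to a Brownian motion with variance $\Omega_{11}$.*

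Since $\ker X_V=V$, the $2^q$ limits that arise from distinct real roots are distinct for almost every $\Omega_{12}$. The spaces are then separated by distances of order $n^{-1}$, the same order as the sampling error of an efficient estimator.

The limit in part 2 does not involve $V$. All the $A_V$ therefore lie, to first order, on one ellipsoid about $A^\circ$. The offset $-\Theta C$ from the QCS to the centre is Elliott's bias. When $q=1$ we have $X_{\{0\}}=-2C/\Omega_{22}$, and so
$$A^\circ=\tfrac12\,(A_{\text{forward}}+A_{\text{backward}})+o(n^{-1}).$$

Part 3 concerns tests that are continuous functionals of the partial sums of a putative equilibrium error, such as the low-frequency stationarity test of Müller and Watson (2013). With a stationary start, such a test has the same limiting rejection probability at every $A_V$.

### 2.4 Other definitions of a long-run relationship

The coefficient (2.4) is one of many that reduce to $A$ at unit roots, so its role needs justifying. We now show that invariance leads to it. Since VARs are not closed under changes of the sampling interval, we work with the systems
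$$x_t=Rz_t+Uu_t,\qquad z_t=\Lambda z_{t-1}+e_{zt},\qquad u_t=Nu_{t-1}+e_{ut}.\tag{2.5}$$
Here $R=[A;I_q]$, the state $u_t$ has any finite dimension, and $[e_{zt};e_{ut}]$ is white noise with variance $\Xi$.

Call $\psi=(A,U,N,\Xi)$ *admissible* if $N$ has spectral radius below one, and $\Xi_{zz}$ and $\operatorname{var}(\beta'Uu_t)$ are positive definite. In this notation,
$$\Omega_{22}=\Xi_{zz},\qquad \Omega_{12}=\beta'U(I-N)^{-1}\Xi_{uz}.$$
A *path* is a sequence of stationary systems along which $\psi_n$ converges to an admissible $\psi$, and $n(\Lambda_n-I)$ converges to a stable $C$. Every LOC sequence with $C$ stable is a path, as one sees by splitting the companion form into its two invariant subspaces.

A *definition* is a map $\mathcal S$ from autocovariance functions to $r$-dimensional subspaces of $\mathbb R^p$. It need only be defined, and the identities below need only hold, for all large $n$ along each path.

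**Assumption INV.**

- **INV1 (smooth extension).** Along every path, $\mathcal S$ is the row space of some $[I_r,-\mathcal A_n]$, and $n(\mathcal A_n-A_n)\to\gamma(\psi)[C]$. The function $\gamma$ is linear in $C$, and is continuously differentiable in $\psi$ wherever $\Xi$ is positive definite.
- **INV2 (coordinates).** $\mathcal S(\{Tx_t\})=T^{-1\prime}\mathcal S(\{x_t\})$ for each nonsingular $T$.
- **INV3 (sampling interval).** $\mathcal S(\{x_{mt}\})=\mathcal S(\{x_t\})$ for each integer $m\ge1$.
- **INV4 (direction of time).** $\mathcal S(\{x_{-t}\})=\mathcal S(\{x_t\})$.

INV1 holds for any definition that is twice continuously differentiable in $(\psi,\Lambda)$ and returns the cointegrating space at $\Lambda=I$. The QCS satisfies INV1–INV3, with $\gamma=0$. Let $C^\dagger=\Omega_{22}C'\Omega_{22}^{-1}$.

**Theorem 2.3.**

1. *If a definition satisfies INV1–INV3, there are constants $\kappa_1,\kappa_2,\kappa_3$, not depending on $\psi$ or $C$, such that*
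$$\gamma(\psi)[C]=\Theta\{\kappa_1C+\kappa_2C^\dagger+\kappa_3(\operatorname{tr}C)I_q\}.$$
2. *If it also satisfies INV4, then for some constant $\kappa$,*
$$\gamma(\psi)[C]=-\Theta C+\kappa\,\Theta(C-C^\dagger).$$
3. *For all $r$ and $q$, there is a definition $\mathcal S^*$ that satisfies INV1–INV4 and has $\gamma(\psi)[C]=-\Theta C$.*

Thus the short-run dynamics can enter a definition, to first order, only through $\Omega$. For $q=1$, part 1 reads $\gamma=\bar\kappa\,\Theta C$, with $\bar\kappa=\kappa_1+\kappa_2+\kappa_3$. The forward QCS has $\bar\kappa=0$, the backward QCS has $\bar\kappa=-2$, and INV4 forces $\bar\kappa=-1$.

For $q\ge2$, INV1–INV4 force the centre whenever $C=C^\dagger$. This covers trends that are linear combinations of $q$ independent AR(1) processes. We do not claim uniqueness when $C\ne C^\dagger$.

The definition $\mathcal S^*$ is explicit. Interpolate the dominant term of (2.3) to real lags and integrate over the line, obtaining
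$$W^*=R(-\log\Lambda)^{-1}M'+M(-\log\Lambda')^{-1}R'.\tag{2.6}$$
Then $\mathcal S^*$ is the orthogonal complement of the invariant subspace of $W^*\Gamma_0^{-1}$ that belongs to its $q$ largest eigenvalues.

### 2.5 Connections to the literature

The bias $-\Theta C$ is due to Elliott (1998). Responses to his paper include Wright (2000), Magdalinos and Phillips (2009), Müller and Watson (2013), Franchi and Johansen (2017), and DS, who adapt the tests of Elliott, Müller and Watson (2015). Each takes a coefficient for which the standard test is invalid, and changes the test. Theorems 2.2 and 2.3 identify the quantity for which the standard test is valid, and derive it from invariances that cointegration itself possesses.

The closest precedent for the role of time's direction is Cubadda, Hecq and Telg (2019). They show that short-run common features of a stationary VAR may be present in one direction of time and absent in the other. Swensen (2022) studies noncausal VARs with exact unit roots. Our concern is with near-unit roots, where a relationship exists in both directions but its coefficients differ.

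The indexing of forward and backward models by invariant subspaces, and the Riccati equation in the proof of Theorem 2.2, are familiar from stochastic realisation theory (Lindquist and Picci, 2015; Baggio and Ferrante, 2016). We apply that algebra to linear combinations of the observed series. The eigenproblem defining $\mathcal S^*$ is in the spirit of Box and Tiao (1977).

The estimator of Section 3 has the form of the two-step estimators that Ahn and Reinsel (1990) and Saikkonen (1992) studied under exact unit roots. What we add is its target away from unity, and a variance estimator that makes inference uniformly valid.

Holberg and Ditlevsen (2023), building on Mikusheva (2007), obtain uniform inference on the coefficients of a VAR(1) by test inversion, lag augmentation and instrumental variables. They allow more general errors than Theorem 3.1 does, and we follow them in separating roots according to their distance from unity. For $A^\circ$, none of these three devices is needed.

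## 3 Estimation and inference

### 3.1 Formulation of the problem

We now adopt the initialisation of DS, $x_t=0$ for $t\le0$, and allow unit roots. Regress $y_t$ by least squares on a constant, a trend and $k$ lags, obtaining $\hat\Pi$ and the residual variance $\hat\Sigma$. Define $\hat H$ and $\hat A^\circ$ by substitution in (2.4), and let $\hat R=[\hat A^\circ;I_q]$.

Let $\mathbf x_t=[x_t;\dots;x_{t-k+1}]$ and $\iota=[I_p;\dots;I_p]$. A bar denotes the residual from projection on a constant and a trend, so that $\bar{\mathbf x}_t$ is observable. Set
$$\hat Q=\iota'\Big(\sum_{t=1}^n\bar{\mathbf x}_{t-1}\bar{\mathbf x}_{t-1}'\Big)^{-1}\iota,\qquad \hat J=\hat\Pi'\hat\Sigma^{-1}\hat\Pi .$$
With $\hat Q_{11}$ the leading $r\times r$ block of $\hat Q$, define
$$\hat{\mathcal V}=\hat R'\hat Q\hat R\otimes\hat H^{-1}+\hat R'\hat J\hat R\otimes\big(\hat H^{-1}\hat Q_{11}\hat H^{-1}+n^{-1}\hat H^{-1}\big).\tag{3.1}$$
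The first term is the usual variance estimator in a cointegrated VAR. The second accounts for the estimation of $\Pi_1$ and $\Sigma$, which matters away from unity.

For a $d\times rq$ matrix $T$ of rank $d$, the Wald statistic is
$$\mathcal W_n^T(A_0)=\{T\operatorname{vec}(\hat A^\circ-A_0)\}'(T\hat{\mathcal V}T')^{-1}\{T\operatorname{vec}(\hat A^\circ-A_0)\}.$$

### 3.2 Uniform inference on the centre

**Assumption UNI.** The errors are Gaussian. For a fixed $\bar c<\infty$, the parameters lie in the set $\mathscr U$ on which:

- **UNI1.** $\|\Phi_i\|$, $\|\Sigma\|$, $\|\Sigma^{-1}\|$ and $\|(\Pi_1'\Pi_1)^{-1}\|$ are at most $\bar c$;
- **UNI2.** $\phi(\zeta)$ is invertible, with $\|(1-\zeta)\phi(\zeta)^{-1}\|\le\bar c$, for all complex $|\zeta|<1$.

UNI2 excludes explosive roots and bounds the spectral density of $\Delta x_t$. It says that the process is uniformly at most $I(1)$. It requires no separation between the roots, and no lower bound on the dominant ones.

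**Theorem 3.1.** *Suppose UNI holds. Then*
$$\sup_{\mathscr U}\ \sup_{c\ge0}\ \big|\mathbb P\{\mathcal W_n^T(A^\circ)\le c\}-\mathbb P\{\chi^2_d\le c\}\big|\to0 .$$

In particular, an element of $\hat A^\circ$ plus or minus 1.96 standard errors is a uniformly valid 95 per cent confidence interval.

### 3.3 Johansen's test

For a $p\times q$ matrix $R_0$ of full rank, let
$$\ell(R_0)=\operatorname{tr}\{(R_0'\hat QR_0)^{-1}R_0'\hat JR_0\}.$$
This is twice the Gaussian loglikelihood lost by imposing $\Pi R_0=0$, when $\Sigma$ is held at $\hat\Sigma$ as in DS. It is minimised at $[\hat A^J;I_q]$, where $\hat A^J$ is Johansen's estimator. The likelihood ratio statistic that imposes $q$ unit roots is
$$\mathcal{LR}_n(A_0)=\ell([A_0;I_q])-\ell([\hat A^J;I_q]).$$
Let $B$ be a Brownian motion with variance $\Sigma$, and put
$$Z(\tau)=\int_0^\tau e^{C(\tau-s)}L'\,dB(s).\tag{3.2}$$
Integrals without limits are over $[0,1]$. In limit distributions, $H$ and $\Pi_1$ take their limiting values.

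**Theorem 3.2.** *Suppose LOC holds; the errors need not be Gaussian. Then:*

1. *$\hat A^J-\hat A^\circ=O_p(n^{-3/2})$, and $n\operatorname{vec}(\hat A^\circ-A^\circ)$ is asymptotically mixed normal, with mean zero and conditional variance $(\int\bar Z\bar Z')^{-1}\otimes H^{-1}$;*
2. *if $n(A_{0,n}-A^\circ)\to h$, then $\mathcal{LR}_n(A_{0,n})=\mathcal W_n^{I}(A_{0,n})+o_p(1)$. Given $Z$, their common limit is noncentral $\chi^2_{rq}$, with noncentrality $\operatorname{tr}\{Hh(\int\bar Z\bar Z')h'\}$.*

The limit in part 1 is the one that DS obtain for the QCS when the true $\Lambda$ is known and imposed (their Theorem 3.2). For the centre, it is attained with $\Lambda$ unknown.

The noncentrality in part 2 is positive unless $h=0$. For the coefficient selected by a definition, $h=\gamma(\psi)[C]+\Theta C$. Theorem 2.3 therefore has the following consequence.

**Corollary 3.1.** *Consider Johansen's test of the coefficient selected by a definition, along LOC sequences with $C$ stable.*

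1. *If $q=1$ and INV1–INV3 hold, the test has correct asymptotic size along all such sequences if and only if $\bar\kappa=-1$. This is so whenever INV4 holds.*
2. *For every $q$, the test has correct asymptotic size for $\mathcal S^*$. When $C=C^\dagger$, the same is true for every definition satisfying INV1–INV4.*

The effect can be seen in the simulations of DS. Their Figure 2(d) has a root of $0.96$ and $\Theta=0.3$, which places the centre about $0.012$ above the quasi-cointegrating coefficient. Reading from their plot, Johansen's test rejects about 15 per cent of the time at that coefficient, and about 6 per cent of the time at the plotted point nearest the centre.

## 4 Conclusion

When the dominant roots move off unity, the cointegrating space splits into several spaces, according to the direction of time in which each root is removed. The QCS is the wholly forward one. It is the right target for a theory about forecasts or responses to shocks, such as the expectations theory considered by DS, and Elliott's problem must then be faced.

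If the object of interest is long-run co-movement, with no preferred direction of time, invariance leads to the centre. It does so uniquely, to first order, when there is one trend or when $C=C^\dagger$. Johansen's procedure is already valid for the centre near unit roots, and the variance estimator (3.1) extends valid inference across the Gaussian models that are at most $I(1)$.

# Appendices

Throughout, $G=[0_{r\times q};I_q]$.

## A Representation theory

**Lemma A.1.** *Suppose all eigenvalues of $\Lambda$ have modulus at least $\rho>0$. If $c'\Lambda^jd=o(\rho^j)$, then $c'\Lambda^jd=0$ for all $j\ge0$.*

**Lemma A.2.** *Along any path, $n^{-1}\operatorname{var}(z_t)\to P$, $n^{-1}G'M\to P$ and $\beta'M\to\Omega_{12}$.*

**Lemma A.3.** *Under LOC, whether or not $C$ is stable, $\Pi R=O(n^{-1})$ and $n(A^\circ-A)\to-\Theta C$. At the limiting VAR, $L'\Pi=0$.*

*Proof of Lemma A.1.* The generating function $c'(I-\zeta\Lambda)^{-1}d$ is rational, vanishes at infinity, and can have poles only in $|\zeta|\le1/\rho$. By hypothesis it is analytic in $|\zeta|<1/\rho$, and is $o\{(1-\rho|\zeta|)^{-1}\}$ as $|\zeta|\uparrow1/\rho$. It therefore has no poles, and so is zero. ∎

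*Proof of Lemma A.2.* Let $C_n=n(\Lambda_n-I)$ and $\bar P_n=n^{-1}\operatorname{var}(z_t)$. Then
$$C_n\bar P_n+\bar P_nC_n'+n^{-1}C_n\bar P_nC_n'+\Xi_{zz}=0 .$$
The linear operator acting on $\bar P_n$ converges to an invertible one, so $\bar P_n\to P$. The other claims follow from $M=nR\bar P_n+U\sum_{s\ge0}N^s\Xi_{uz}\Lambda_n'^{\,s}$ and $\beta'R=0$. ∎

*Proof of Lemma A.3.* At the limiting VAR, let $\dot\Phi=\sum_ii\Phi_i$. There,
$$\phi(\zeta)^{-1}=\frac{RL'}{1-\zeta}+D(\zeta),\qquad \phi(\zeta)R=(1-\zeta)\dot\Phi R+O(|1-\zeta|^2).$$
Letting $\zeta\to1$ in $\phi^{-1}\phi=I$ gives $L'\Pi=0$, $\beta'D(1)\Pi=\beta'$ and $L'\dot\Phi R=I$. Dividing the identity $\beta'D(\zeta)\phi(\zeta)R=0$ by $1-\zeta$ gives $\beta'D(1)\dot\Phi R=0$. Hence $K^{-1}=[\Pi_1,\dot\Phi R]$, and partitioned inversion yields
$$\Theta=-\{(\Omega^{-1})_{11}\}^{-1}(\Omega^{-1})_{12}=-H^{-1}\Pi_1'\Sigma^{-1}\dot\Phi R .$$
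Along the sequence, $R=\sum_i\Phi_iR\Lambda^{-i}$ (DS, Lemma A.1). Thus
$$n\Pi R=n\sum_i\Phi_iR(\Lambda^{-i}-I)\to-\dot\Phi RC .$$
The result follows because $A^\circ-A=-H^{-1}\Pi_1'\Sigma^{-1}\Pi R$. ∎

## B Invariant definitions

For $\omega\in\mathbb R^{r\times q}$ with spectral norm below one, the *standard system* is
$$x_{1t}=v_t,\qquad x_{2t}=\Lambda x_{2,t-1}+e_t,$$
where $[v_t;e_t]$ is white noise with $\operatorname{var}v_t=I_r$, $\operatorname{var}e_t=I_q$ and $\mathbb Ev_te_t'=\omega$. It has $A=0$, $\Omega_{22}=I$ and $\Theta=\omega$. Write $\varphi(\omega)[C]$ for its value of $\gamma$. Let $\dot\varphi(\omega,C)$ be the derivative of $\varphi(\cdot)[C]$ at zero in the direction $\omega$; this is bilinear in $(\omega,C)$.

**Lemma B.1.** *Suppose INV1–INV3 hold. Let $\psi$ be admissible with $A=0$ and $\Xi_{zz}=I$, and let $\Sigma_1=\operatorname{var}x_{1t}$. Then*
$$\gamma(\psi)[C]=\Sigma_1^{1/2}\dot\varphi(\Sigma_1^{-1/2}\Theta,C).$$

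**Lemma B.2.** *Take the standard system with $\Lambda_n=I+C/n$, where $C$ is diagonal and stable. Its time reversal is a path with the same $\Lambda_n$, and with $n\tilde A_n\to-2\omega C$, $\tilde\Omega_{22}=I$ and $\tilde\Theta=-\omega$.*

*Proof of Lemma B.1.* Consider a change of coordinates
$$T=\begin{bmatrix}T_1&0\\T_{21}&T_2\end{bmatrix}.$$
It preserves $A=0$ and replaces $z_t$ by $T_2z_t$. By INV2, it sends $\mathcal S^\perp=\operatorname{sp}[\mathcal A_n;I]$ to $\operatorname{sp}[T_1\mathcal A_n;\,T_{21}\mathcal A_n+T_2]$. Writing $T\psi$ for the new parameters, we obtain, for any admissible $\psi$ with $A=0$,
$$\gamma(T\psi)[T_2CT_2^{-1}]=T_1\gamma(\psi)[C]T_2^{-1}.\tag{B.1}$$

We may assume that $P_u=\operatorname{var}u_t$ is nonsingular. Otherwise, restrict $u_t$ to the range of $P_u$, which is $N$-invariant; this changes neither the autocovariances nor $\Theta$. Write $U=[U_1;U_2]$ and $w=(I-N)^{-1}\Xi_{uz}$, so that $\Theta=U_1w$.

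Sample the path $(\psi,I+C/n)$ at interval $m$, and multiply $x_2$ and $z$ by $m^{-1/2}$. The result is a path with local parameter $mC$. Its limit $\psi_m$ has loading matrix $[U_1;m^{-1/2}U_2]$, transition matrix $N^m$, and
$$\Xi_{zz}=I,\qquad \Xi_{uz}=m^{-1/2}(I-N^m)w,\qquad \Xi_{uu}=P_u-N^mP_uN'^{\,m}.$$
By INV3 and (B.1), $\gamma(\psi_m)[mC]=m^{1/2}\gamma(\psi)[C]$. Hence
$$\gamma(\psi)[C]=m^{1/2}\gamma(\psi_m)[C]\quad\text{for every }m.\tag{B.2}$$

Let $g(s_1,s_2)$ be the value of $\gamma[C]$ for the system with $A=0$, $N=0$, loading matrix $[U_1;s_2U_2]$, and $\Xi_{zz}=I$, $\Xi_{uz}=s_1w$, $\Xi_{uu}=P_u$. By INV1, $\gamma$ is continuously differentiable near the system with $s_1=s_2=0$. As $N^m$ vanishes geometrically, (B.2) gives
$$\gamma(\psi)[C]=\lim_{m\to\infty}m^{1/2}g(m^{-1/2},m^{-1/2}).$$

We evaluate $g$ on the two axes. If $s_1=0$, subtracting a suitable multiple of $x_{1t}$ from $x_{2t}$ makes the two series uncorrelated at all leads and lags. By (B.1), this does not alter $\gamma$. Changing the sign of $x_1$ then preserves the autocovariances while negating $\gamma$. Therefore $g(0,s_2)=0$.

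If $s_2=0$, then $[\Sigma_1^{-1/2}x_{1t};x_{2t}]$ has the autocovariances of a standard system. Therefore $g(s_1,0)=\Sigma_1^{1/2}\varphi(s_1\Sigma_1^{-1/2}\Theta)[C]$.

The limit above is the sum of the two partial derivatives of $g$ at the origin, which is the stated expression. ∎

*Proof of Lemma B.2.* Let $P_n=(I-\Lambda_n^2)^{-1}$. This is diagonal, and $nP_n^{-1}\to-2C$. We have
$$\Gamma_0=\begin{bmatrix}I&\omega\\ \omega'&P_n\end{bmatrix},\qquad \Gamma_j=G\Lambda_n^jG'\Gamma_0\quad(j\ge1).$$
Define
$$\tilde u_t=x_{1t}-\omega P_n^{-1}x_{2t},\qquad \tilde z_t=P_nG'\Gamma_0^{-1}x_t=P_n(P_n-\omega'\omega)^{-1}(x_{2t}-\omega'x_{1t}).$$
Then $\mathbb Ex_{t+j}\tilde u_t'=0$ for $j\ge1$, and $\mathbb Ex_{t+j}\tilde z_t'=G\Lambda_n^jP_n$ for $j\ge0$. It follows that $\tilde u_t$ and $\tilde e_t=\tilde z_t-\Lambda_n\tilde z_{t+1}$ are uncorrelated with $x_{t+1},x_{t+2},\dots$. They are thus jointly white noise.

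The same formulae give $\mathbb E\tilde u_t\tilde e_t'=-\omega$ and $\operatorname{var}\tilde u_t\to I$. Also $\operatorname{var}\tilde z_t=P_n(P_n-\omega'\omega)^{-1}P_n=P_n+O(1)$, whence
$$\operatorname{var}\tilde e_t=\operatorname{var}\tilde z_t-\Lambda_n(\operatorname{var}\tilde z_t)\Lambda_n\to I .$$
Finally, the linear map $x_t\mapsto[\tilde u_t;\tilde z_t]$ has a nonsingular limit, and sends $[\omega P_n^{-1};I]$ to $G$. Inverting it gives $x_t=[\omega P_n^{-1};I]\tilde z_t+\tilde U_n\tilde u_t$, with $\tilde U_n$ convergent. This is (2.5) in reverse time, with $N=0$ and $\tilde A_n=\omega P_n^{-1}$. ∎

## C Asymptotics

For a nonsingular, nonrandom $kp\times kp$ matrix $\mathcal N_n$, put $g_t=\mathcal N_n\bar{\mathbf x}_t$ and
$$\mathcal G_n=\sum_{t=1}^ng_{t-1}g_{t-1}',\qquad S_n=\sum_{t=1}^n\varepsilon_tg_{t-1}',\qquad Y_n=\mathcal N_n\iota .$$
Least squares algebra gives
$$\hat\Pi=\Pi-S_n\mathcal G_n^{-1}Y_n,\qquad \hat Q=Y_n'\mathcal G_n^{-1}Y_n .\tag{C.1}$$
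Let $R^\circ=[A^\circ;I_q]$, $b_n=Y_nR^\circ$ and $E_n=\Pi R^\circ$, and let $Y_{1n}$ be the first $r$ columns of $Y_n$. By (2.4), $\Pi_1'\Sigma^{-1}E_n=0$ and $\hat H(\hat A^\circ-A^\circ)=-\hat\Pi_1'\hat\Sigma^{-1}\hat\Pi R^\circ$. Substituting (C.1) yields the exact identity
$$\hat H(\hat A^\circ-A^\circ)=\hat\Pi_1'\hat\Sigma^{-1}S_n\mathcal G_n^{-1}b_n+Y_{1n}'\mathcal G_n^{-1}S_n'\hat\Sigma^{-1}E_n+\Pi_1'\Sigma^{-1}(\hat\Sigma-\Sigma)\hat\Sigma^{-1}E_n .\tag{C.2}$$

**Lemma C.1.** *Suppose UNI holds. Every sequence in $\mathscr U$ has a convergent subsequence along which, for some integer $q_1\ge0$ and some choice of $\mathcal N_n$:*

1. *$\mathcal N_n=O(n^{-1/2})$, and its first $q_1$ rows are $O(n^{-1})$;*
2. *jointly,*
$$\mathcal G_n\rightsquigarrow\mathcal G=\operatorname{diag}\Big\{\int\bar Z\bar Z',\,I\Big\},\qquad S_n\rightsquigarrow S=\Big[\int dB\,\bar Z',\ S_2\Big],\qquad n^{1/2}(\hat\Sigma-\Sigma_n)\rightsquigarrow\Upsilon .$$

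*Here $Z$ has the form (3.2), for some $q_1\times q_1$ matrix $C$ and some $L$ of rank $q_1$ with $L'\Pi=0$ in the limit. The matrix $\mathcal G$ is a.s. nonsingular. The elements $B$, $S_2$ and $\Upsilon$ are independent, $\operatorname{vec}S_2\sim\mathrm N(0,I\otimes\Sigma)$, and $\Upsilon$ is centred Gaussian with the covariance of $\varepsilon_t\varepsilon_t'$.*

*Proof.* **Step 1: the roots.** The equation $(I-\zeta F)v=f$ says that $v_{i+1}=\zeta v_i+f_{i+1}$, and that $\phi(\zeta)v_1$ is a bounded linear function of $f$. So UNI supplies a constant $c_1$ for which
$$\|(\nu-1)(\nu I-F)^{-1}\|\le c_1\qquad(|\nu|>1).\tag{C.3}$$
Each root $\lambda$ therefore satisfies $|\nu-1|\le c_1|\nu-\lambda|$ for $|\nu|\ge1$. Taking $\nu$ to be a point of the unit circle nearest to $\lambda$, we get
$$|1-\lambda|\le(c_1+1)(1-|\lambda|).\tag{C.4}$$

Pass to a subsequence along which $n|1-\lambda|$ is bounded for $q_1$ roots and diverges for the rest. Let $O_1$ and $O_2$ be real orthonormal bases of the two left invariant subspaces, so that $O_i'F=\Lambda_iO_i'$. Either block may be empty. We pass to further subsequences without comment.

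**Step 2: the first block.** Since $(\nu I-\Lambda_1)^{-1}=O_1'(\nu I-F)^{-1}O_1$, the bound (C.3) also holds for $\Lambda_1$.

We claim that $C_n=n(\Lambda_1-I)$ is bounded. If not, then since its eigenvalues are bounded, $C_n/\|C_n\|$ tends along a subsequence to a nonzero nilpotent matrix $C_0$. Taking $\nu=1+s\|C_n\|/n$ in (C.3) gives $\|s(sI-C_0)^{-1}\|\le c_1$ for every $s>0$. This fails as $s\downarrow0$.

We may thus suppose that $C_n\to C$ and $O_1\to O$, with $O'F=O'$ in the limit. Let $L$ be the first $p$ rows of $O$. A left fixed vector of a companion matrix vanishes if its first block does, so $\operatorname{rk}L=q_1$. As $(I-F)\iota=[\Pi;0]$, we also have $L'\Pi=0$.

Put $z_t=O_1'\mathbf x_t$. Donsker's theorem and summation by parts give $n^{-1/2}z_{\lfloor n\tau\rfloor}\rightsquigarrow Z(\tau)$. Every nonzero linear combination of $Z$ has positive quadratic variation, so $\int\bar Z\bar Z'$ is a.s. nonsingular.

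**Step 3: the second block.** Let $P_2$ be the stationary variance of $O_2'\mathbf x_t$. The vector $\mathbf x_k$ is a block unit-triangular transformation of $\varepsilon_k,\dots,\varepsilon_1$, with bounded inverse. Hence $P_2\ge O_2'\operatorname{var}(\mathbf x_k)O_2\ge c_2I$ for some $c_2>0$.

Set $s_t=P_2^{-1/2}O_2'\mathbf x_t$ and $F_2=P_2^{-1/2}\Lambda_2P_2^{1/2}$. Then $\|F_2\|\le1$, and
$$\operatorname{var}s_t=I-F_2^tF_2'^{\,t},\qquad \mathbb Es_{t+j}s_t'=F_2^j\operatorname{var}s_t .$$
By (C.4), there are integers $i_n=o(n)$ such that all eigenvalues of $F_2^{i_n}$ tend to zero. This matrix is bounded, so its $kp$-th power tends to zero by the Cayley–Hamilton theorem. Consequently $\sup_{j\ge kpi_n}\|F_2^j\|\to0$.

Computing means and variances, using the Gaussian fourth-moment formula, now gives for each $\tau$
$$n^{-1}\sum_{t\le n\tau}s_t\overset p\to0,\qquad n^{-1}\sum_{t\le n\tau}s_ts_t'\overset p\to\tau I .\tag{C.5}$$

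**Step 4: joint convergence.** Take $\mathcal N_n=[n^{-1}O_1';\,n^{-1/2}P_2^{-1/2}O_2']$, which satisfies part 1.

The process $f_n(\tau)=[1;\tau;n^{-1/2}z_{\lfloor n\tau\rfloor}]$ has a continuous weak limit. Approximating it by step functions and applying (C.5) gives $n^{-1}\sum_ts_tf_n(t/n)'\overset p\to0$. This yields the limit of $\mathcal G_n$, and shows that detrending $s_t$ has a negligible effect on $S_n$.

The martingale differences $[\varepsilon_t;\,s_{t-1}\otimes\varepsilon_t;\,\operatorname{vech}(\varepsilon_t\varepsilon_t'-\Sigma_n)]$ have bounded fourth moments. By (C.5) and the vanishing of Gaussian third moments, their averaged conditional variances converge to a constant block diagonal matrix. The martingale functional central limit theorem (Ethier and Kurtz, 1986, Thm 7.1.4) gives the independent limits $B$, $S_2$ and $\Upsilon$.

The convergence $n^{-1}\sum_t\varepsilon_tz_{t-1}'\rightsquigarrow\int dB\,Z'$ holds jointly with these, because the integrator is a martingale with bounded expected quadratic variation (Kurtz and Protter, 1991, Thm 2.2). Lastly, the preceding limits imply $\hat\Sigma=n^{-1}\sum_t\varepsilon_t\varepsilon_t'+O_p(n^{-1})$. ∎

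## D Proofs of theorems

*Proof of Theorem 2.1.* **Part 1.** By (2.3) and Lemma A.1, $\mathcal S$ is transitory if and only if $b'R\Lambda^jM'c=0$ for all $b,c\in\mathcal S$ and $j\ge0$. This holds in $\mathcal S_V$, because $\Lambda^jM'c\in V$ and $R'b\perp V$.

Conversely, suppose it holds in $\mathcal S$. The span $V$ of $\{\Lambda^jM'c:c\in\mathcal S,\ j\ge0\}$ is then $\Lambda$-invariant, and $\mathcal S\subset\mathcal S_V$.

**Part 2.** Clearly $\mathcal S_{\mathbb R^q}=\ker R'=\operatorname{sp}\beta$. In any stationary VAR with uncorrelated innovations,
$$\Gamma_j=\sum_{s\ge0}\Psi_{s+j}\Sigma\Psi_s',\qquad \Psi_j\Sigma=\Gamma_j-\sum_{i=1}^k\Gamma_{j+i}\Phi_i' .$$
So $b'\Psi_j=o(\rho^j)$ if and only if $b'\Gamma_j=o(\rho^j)$. The reversed VAR has autocovariances $\Gamma_j'$, and hence its QCS is $\{b:\Gamma_jb=o(\rho^j)\}$. By (2.3), Lemma A.1 and $\operatorname{rk}R=q$, this is $\ker M'=\mathcal S_{\{0\}}$. ∎

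*Proof of Theorem 2.2.* **Part 1.** Let $V$ also denote a basis matrix for the subspace. Any $b$ can be written as $b'=c'\beta'-n^{-1}d'G'$. It lies in $\mathcal S_V$ exactly when
$$d'[V,\ n^{-1}G'MV_\perp]=c'[0,\ \beta'MV_\perp].$$
By Lemma A.2, the matrix on the left tends to $[V,PV_\perp]$, which is nonsingular. Thus $\mathcal S_V$ has the stated form for large $n$.

Moreover, $n(A_V-A)$ converges to the unique matrix that annihilates $V$ and sends $PV_\perp$ to $\Omega_{12}V_\perp$. That matrix is $\Omega_{12}X_V$. The limit for $A^\circ$ is Lemma A.3.

**Part 2.** Write $X=X_V$. By invariance, $C'V_\perp=V_\perp C_\perp$ for some $C_\perp$. With $P_\perp=V_\perp'PV_\perp$, the equation defining $P$ gives
$$C_\perp'P_\perp+P_\perp C_\perp+V_\perp'\Omega_{22}V_\perp=0 .$$
Multiply by $V_\perp P_\perp^{-1}$ on the left and by its transpose on the right. This yields $XC+C'X+X\Omega_{22}X=0$. Hence $C_V=C+\Omega_{22}X$ satisfies
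$$C_V'\Omega_{22}^{-1}C_V=C'\Omega_{22}^{-1}C .\tag{D.1}$$

By part 1, $n(A_V-A^\circ)\to\Theta C_V$. Since $\Pi^{-1}=-nRC^{-1}L'+O(1)$, we have $n^{-2}W_{22}\to(C'\Omega_{22}^{-1}C)^{-1}$. By (D.1), the quadratic form in part 2 therefore tends to $\Theta\Omega_{22}\Theta'$.

**Part 3.** Let $[B_1;B_2]=KB$, and let $Z^s$ be the stationary solution of $dZ^s=CZ^s\,d\tau+dB_2$. The initial value $n^{-1/2}z_0$ is asymptotically $\mathrm N(0,P)$, and is independent of later shocks. Donsker's theorem and summation by parts thus give, jointly,
$$n^{-1/2}\sum_{t=1}^{\lfloor n\tau\rfloor}\beta'x_t\rightsquigarrow B_1(\tau),\qquad n^{-1/2}x_{2,\lfloor n\tau\rfloor}\rightsquigarrow Z^s(\tau).$$
By part 1, the partial sums in question converge to $(B_1-\Theta B_2)+\Theta B_V$, where
$$B_V(\tau)=B_2(\tau)-\Omega_{22}X\int_0^\tau Z^s .$$

The increments of $B_V$ are obtained from those of $B_2$ by the filter with frequency response $\mathcal F(\nu)=(\mathrm i\nu I-C_V)(\mathrm i\nu I-C)^{-1}$. By (D.1) and the symmetry of $X$,
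$$(\mathrm i\nu I-C_V)^*\Omega_{22}^{-1}(\mathrm i\nu I-C_V)=(\mathrm i\nu I-C)^*\Omega_{22}^{-1}(\mathrm i\nu I-C).$$
Hence $\mathcal F\Omega_{22}\mathcal F^*=\Omega_{22}$, and the Gaussian process $B_V$ is a Brownian motion with variance $\Omega_{22}$. It is independent of $B_1-\Theta B_2$, whose variance is $\Omega_{11}-\Theta\Omega_{22}\Theta'$. The claim follows. ∎

*Proof of Theorem 2.3.* **Part 1.** Apply (B.1) to the standard system, with $T_{21}=0$ and $T_1,T_2$ orthogonal. It shows that the trilinear form $\operatorname{tr}\{\eta'\dot\varphi(\omega,C)\}$ is invariant under
$$(\eta,\omega,C)\mapsto(T_1\eta T_2',\ T_1\omega T_2',\ T_2CT_2').$$
By the first fundamental theorem for the orthogonal group (Weyl, 1946), an invariant multilinear form is a linear combination of complete pairwise contractions of its indices. Here there are two indices of dimension $r$ and four of dimension $q$. The possible contractions are $\operatorname{tr}(\eta'\omega C)$, $\operatorname{tr}(\eta'\omega C')$ and $\operatorname{tr}(\eta'\omega)\operatorname{tr}C$. Therefore
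$$\dot\varphi(\omega,C)=\omega\,\mathcal K(C),\qquad \mathcal K(C)=\kappa_1C+\kappa_2C'+\kappa_3(\operatorname{tr}C)I .$$

Lemma B.1 now gives $\gamma(\psi)[C]=\Theta\,\mathcal K(C)$ when $A=0$ and $\Omega_{22}=I$. In general, replace $x_1$ by $x_1-Ax_2$, which alters neither $\gamma$ nor $\Theta$. Then apply (B.1) with $T_2=\Omega_{22}^{-1/2}$. The result is
$$\gamma(\psi)[C]=\Theta\,\Omega_{22}^{1/2}\mathcal K(\Omega_{22}^{-1/2}C\Omega_{22}^{1/2})\Omega_{22}^{-1/2},$$
which is the stated formula.

**Part 2.** Along the path of Lemma B.2, $n\mathcal A_n\to\omega\mathcal K(C)$. Along its reversal, $n\mathcal A_n\to-2\omega C-\omega\mathcal K(C)$. By INV4 these limits agree for all small $\omega$.

So $\mathcal K(C)=-C$ for every stable diagonal $C$. By linearity and orthogonal equivariance, the same holds for every symmetric $C$. On antisymmetric matrices, $\mathcal K$ is multiplication by a scalar. Hence $\mathcal K(C)=-C+\kappa(C-C')$.

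**Part 3.** Along a path, $M$ has rank $q$ for large $n$, by Lemma A.2. Then $R\Lambda^jM'$ is the component of $\Gamma_j$ that belongs to the $q$ dominant eigenvalues of a minimal realisation of $\{\Gamma_j\}$. So (2.6), with the principal logarithm, depends only on the autocovariances.

Under $x\mapsto Tx$, the matrix $W^*\Gamma_0^{-1}$ is conjugated by $T$. Under sampling at interval $m$ it is divided by $m$, since $\log\Lambda^m=m\log\Lambda$ for large $n$. Reversal replaces $(R,\Lambda,M)$ by $(M,\Lambda',R)$, and leaves it unchanged. This proves INV2–INV4.

For INV1, use the coordinates $[\beta'x_t;\,n^{-1/2}x_{2t}]$. By Lemma A.2, $\Gamma_0$ then tends to $\operatorname{diag}\{\operatorname{var}(\beta'Uu_t),P\}$. The blocks of $W^*$ satisfy $W_{11}^*=0$ and
$$n^{-1/2}W^*_{12}\to-\Omega_{12}C^{-1\prime},\qquad n^{-1}W_{22}^*\to-C^{-1}P-PC^{-1\prime}=C^{-1}\Omega_{22}C^{-1\prime}.$$
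Hence $\mathcal M=n^{-1}W^*\Gamma_0^{-1}$ tends to $\operatorname{diag}\{0,\ C^{-1}\Omega_{22}C^{-1\prime}P^{-1}\}$, whose lower block has positive eigenvalues. Also $n^{1/2}\mathcal M_{12}\to-\Omega_{12}C^{-1\prime}P^{-1}$.

The dominant invariant subspace of $\mathcal M$ is thus $\operatorname{sp}[a_n;I]$ for some $a_n\to0$, and
$$\mathcal M_{11}a_n+\mathcal M_{12}=a_n(\mathcal M_{21}a_n+\mathcal M_{22}).$$
It follows that $n^{1/2}a_n\to\lim n^{1/2}\mathcal M_{12}\mathcal M_{22}^{-1}=-\Theta C$. In the original coordinates, $\mathcal A_n-A_n=n^{-1/2}a_n$, as required. ∎

*Proof of Theorem 3.1.* It suffices to show that every sequence in $\mathscr U$ has a subsequence along which $\mathcal W_n^T(A^\circ)\rightsquigarrow\chi_d^2$. Start from the subsequence in Lemma C.1.

Since $b_n$ has full column rank, we may define
$$\Delta_n=(b_n'b_n+n^{-1}E_n'E_n)^{-1/2}.$$
Along a further subsequence,
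$$b_n\Delta_n\to b_*,\qquad n^{-1/2}E_n\Delta_n\to E_*,\qquad n^{1/2}Y_{1n}\to[0;Y_*],$$
where the zero block has $q_1$ rows. These limits satisfy $b_*'b_*+E_*'E_*=I$ and $\Pi_1'\Sigma^{-1}E_*=0$. By (C.1) and (C.2), $\hat H\overset p\to H$ and
$$\hat H(\hat A^\circ-A^\circ)\Delta_n\rightsquigarrow\Pi_1'\Sigma^{-1}S\mathcal G^{-1}b_*+Y_*'S_2'\Sigma^{-1}E_*+\Pi_1'\Sigma^{-1}\Upsilon\Sigma^{-1}E_* .\tag{D.2}$$

Because $L'\Pi_1=0$, the Brownian motion $\Pi_1'\Sigma^{-1}B$ is independent of $Z$. Because $\Pi_1'\Sigma^{-1}E_*=0$, the matrices $\Pi_1'\Sigma^{-1}S_2$ and $E_*'\Sigma^{-1}S_2$ are independent. Given $Z$, the three terms in (D.2) are therefore independent centred Gaussian matrices.

With $J_*=E_*'\Sigma^{-1}E_*$, their vectorisations have respective variances
$$b_*'\mathcal G^{-1}b_*\otimes H,\qquad J_*\otimes Y_*'Y_*,\qquad J_*\otimes H .$$
The last is the variance of the outer product of the independent vectors $\Pi_1'\Sigma^{-1}\varepsilon_t$ and $E_*'\Sigma^{-1}\varepsilon_t$. Thus $\xi_n=\operatorname{vec}\{(\hat A^\circ-A^\circ)\Delta_n\}$ has a mixed normal limit, with conditional variance
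$$\mathcal V=b_*'\mathcal G^{-1}b_*\otimes H^{-1}+J_*\otimes(H^{-1}Y_*'Y_*H^{-1}+H^{-1}).$$
This is a.s. positive definite, since $b_*'b_*+E_*'E_*=I$.

We turn to the variance estimator. Since $(\hat R-R^\circ)\Delta_n=O_p(1)$ and $Y_n=O(n^{-1/2})$, (C.1) gives
$$Y_n\hat R\Delta_n\overset p\to b_*,\qquad n^{-1/2}\hat\Pi\hat R\Delta_n\overset p\to E_*,\qquad n\hat Q_{11}\overset p\to Y_*'Y_* .$$
By (3.1), $\mathcal V_n=(\Delta_n\otimes I)\hat{\mathcal V}(\Delta_n\otimes I)\rightsquigarrow\mathcal V$, jointly with $\xi_n$.

Finally, let $T_n$ have orthonormal rows spanning the row space of $T(\Delta_n^{-1}\otimes I)$, and pass to a subsequence along which $T_n$ converges. Then
$$\mathcal W_n^T(A^\circ)=(T_n\xi_n)'(T_n\mathcal V_nT_n')^{-1}T_n\xi_n\rightsquigarrow\chi^2_d .\qquad∎$$

*Proof of Theorem 3.2.* **Part 1.** Let $\mathbf L_n'$ be the bounded matrix that block-diagonalises $F$ in DS. It sends
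$$[R\Lambda^{k-1};\dots;R]=\iota R+O(n^{-1})$$
to $[I_q;0]$. Take $\mathcal N_n=\operatorname{diag}\{n^{-1}I_q,\,n^{-1/2}I\}\mathbf L_n'$.

Lemmas C.1 and C.2 of DS, which rest on Phillips (1988), give the following under LOC without normality: $\hat\Sigma\overset p\to\Sigma$, and jointly
$$\mathcal G_n\rightsquigarrow\operatorname{diag}\Big\{\int\bar Z\bar Z',\,\mathcal G_2\Big\},\qquad S_n\rightsquigarrow\Big[\int dB\,\bar Z',\,S_2\Big],$$
where $\mathcal G_2$ is constant and positive definite, and $S_2$ is Gaussian.

With this choice, $Y_n=O(n^{-1/2})$. For any $R_n=R+O_p(n^{-1})$ we have $nY_nR_n\overset p\to[I_q;0]$, and hence
$$n^2R_n'\hat QR_n=(\mathcal G_n^{-1})_{11}+o_p(1)\rightsquigarrow\Big(\int\bar Z\bar Z'\Big)^{-1},\tag{D.3}$$
where the subscript selects the leading $q\times q$ block.

By Lemma A.3, $R^\circ=R+O(n^{-1})$ and $E_n=O(n^{-1})$. The last two terms of (C.2) are thus $o_p(n^{-1})$, and
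$$n(\hat A^\circ-A^\circ)\rightsquigarrow H^{-1}\Pi_1'\Sigma^{-1}\int dB\,\bar Z'\Big(\int\bar Z\bar Z'\Big)^{-1}.$$
Since $L'\Pi_1=0$, this is the stated mixed normal law. It also follows that $\hat\Pi\hat R=O_p(n^{-1})$, so $\ell(\hat R)=O_p(1)$.

The minimiser of $\ell$ spans the invariant subspace of $\hat Q^{-1}\hat J$ belonging to its $q$ smallest eigenvalues. These eigenvalues are nonnegative and at most $\ell(\hat R)$. As $\hat Q^{-1}\hat J$ is self-adjoint for the inner product defined by $\hat Q$, every $v$ in this subspace satisfies
$$\|\hat Jv\|\le\|\hat Q\|^{1/2}\,\ell(\hat R)\,(v'\hat Qv)^{1/2}.$$
Write $v=\hat Rc+[d;0]$. The first $r$ elements of $\hat Jv$ are $\hat Hd$. Using $\hat Q=O_p(n^{-1})$ and (D.3), we obtain, uniformly in $v$,
$$\|d\|\le O_p(n^{-3/2})\|c\|+O_p(n^{-1})\|d\| .$$
Hence $\hat A^J-\hat A^\circ=O_p(n^{-3/2})$.

**Part 2.** For $R_n=[A_n;I_q]$ we have the identity
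$$R_n'\hat JR_n=\hat R'\hat J\hat R+(A_n-\hat A^\circ)'\hat H(A_n-\hat A^\circ).$$
If $A_n=A+O_p(n^{-1})$, then (D.3) and $\hat R'\hat J\hat R=O_p(n^{-2})$ give
$$\ell(R_n)=\ell(\hat R)+\operatorname{tr}\{(\hat R'\hat Q\hat R)^{-1}(A_n-\hat A^\circ)'\hat H(A_n-\hat A^\circ)\}+o_p(1).$$
At $A_n=\hat A^J$, the trace is $o_p(1)$. At $A_n=A_{0,n}$, it equals $\mathcal W_n^I(A_{0,n})+o_p(1)$, because the second term of (3.1) is $O_p(n^{-3})$. Subtracting proves the equivalence of the two statistics. Their limit follows from part 1 and (D.3). ∎
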